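\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\GX}{\textnormal{Reg-GXPath}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\lab}{\mathsf{A}}
\newcommand{\step}{{\downarrow_{\mathsf{A}}}}
\newcommand{\Net}{\mathcal{N}}

\begin{document}
\title{Preferred superset repairs of data-graphs:\\ tight approximation bounds\\ for fixed positive constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating preferred superset repairs}
\institute{}
\maketitle

\begin{abstract}
A data-graph that violates its integrity constraints may be repaired by adding nodes and edges, with weights or multiset orderings selecting the preferred repairs. Abriola, Cifuentes, Pardal and Pin showed that finding such a repair is NP-hard for a fixed set of positive Reg-GXPath node expressions. We determine how well its extra weight can be approximated when the constraints are fixed and positive. For every such set of node and path expressions, and every fixed weight function, we repair any repairable $n$-node data-graph in polynomial time within an additive error $O(n)$ of the optimum. For positive weights the same repair is within a factor $O(n^{1-\delta})$, where $\delta>0$ depends on the constraints. Unless $\mathrm{P}=\mathrm{NP}$, both bounds are tight for the class as a whole: the additive error cannot be $o(n)$, and for every $\varepsilon>0$ there is a single positive node expression, over one edge label, for which the factor $n^{1-\varepsilon}$ cannot be achieved. The latter gap also holds for the number of edges added by a multiset-preferred repair.
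\end{abstract}

\section{Introduction}

Graph databases record information in the connections between objects, and they are queried by following those connections. In a \emph{data-graph} each node also carries a data value. The language \GX{}~\cite{LMV} is designed for this model: it combines regular navigation with nested tests, intersection of paths and comparisons of data values.

Navigational expressions can also serve as \emph{integrity constraints}~\cite{AV}. A database that violates them can be replaced by a \emph{repair}~\cite{ABC}, a consistent database that differs minimally from it. If the stored facts are trusted but incomplete, only insertions are allowed, and one speaks of \emph{superset} repairs. Abriola et al.~\cite{JAIR} proved that the existence of a superset repair is undecidable for \GX, whereas for fixed \emph{positive} (negation-free) constraints one can be computed in polynomial time whenever it exists.

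Two repairs of the same data-graph may add very different amounts of information. Abriola, Cifuentes, Pardal and Pin~\cite{ACPP} therefore ranked repairs by weights and by multiset orderings. Their main results~\cite[Theorems~3 and~4]{ACPP} state that, under either criterion, the decision problem for preferred superset repairs is NP-complete for some fixed set of positive node expressions, and they ask for tractable variants. The later study~\cite{PCPMA} classifies preferred subset repairs and leaves the superset case open. In related settings, Ahmetaj et al.~\cite{AMP} study query answering over repairs under SHACL constraints, and Comer and Tannen~\cite{CT} show that repairing a missing query answer is as hard to approximate as set cover when the query is part of the input. We know of no published approximation guarantee or inapproximability bound for preferred superset repairs of data-graphs.

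In this work we give matching bounds of both kinds. Let $n$ be the number of nodes and $\opt$ the least weight that a repair has to add.
\begin{itemize}
\item For \emph{every} fixed set of positive node and path expressions and every fixed weight function, a repair that adds at most $\opt+O(n)$, and also at most $O(n^{1-\delta})\max\{1,\opt\}$, can be computed in polynomial time if any repair exists. The constant $\delta>0$ depends on the constraints (Theorem~\ref{thm:upper}).
\item For every $0<\varepsilon<1/2$ there is one positive node expression for which it is NP-hard to distinguish $\opt\le n^{\varepsilon}$ from $\opt\ge n^{1-\varepsilon}$. It uses a single edge label, and works for every weight function that is positive on that label (Theorem~\ref{thm:lower}). The analogous gap holds for every well-founded multiset criterion (Theorem~\ref{thm:multiset}).
\end{itemize}
The second item strengthens the hardness results of~\cite{ACPP}, which concern exact optima and use three labels with one particular weight function or order. Unless $\mathrm{P}=\mathrm{NP}$, it shows that no $\delta>0$ works for all constraints, while the first item shows that no fixed constraints are hard for all $\varepsilon$.

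The closest work outside databases concerns minimum-weight satisfying assignments of monotone circuits~\cite{ABMP}. For that problem, Dinur and Safra~\cite{DS} prove NP-hardness within $2^{\log^{1-o(1)}n}$, and Charikar et al.~\cite{CNW} obtain polynomial factors from an average-case conjecture. Chlamt\'a\v{c} et al.~\cite{CMV} achieve a ratio sublinear in the circuit size for each fixed depth. Their result does not give ours, since the Kleene star leads to circuits of unbounded depth whose size can far exceed $n$. We borrow several ideas. Completing a data-graph with a few nodes and all possible edges comes from~\cite{JAIR}. Creating polynomial gaps from unbalanced expanding graphs goes back to Umans~\cite{Umans}, who used dispersers and circuits with negation. Amplifying a gap by composing an instance with itself appears in~\cite{ABMP}.

Section~\ref{sec:defs} fixes the data model, the constraints and the preference criteria. Section~\ref{sec:main} presents the algorithm and then the lower bounds. Section~\ref{sec:concl} closes with some open questions.

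\section{Definitions}\label{sec:defs}

We use the setting of~\cite{ACPP}. Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ a countable set of data values, both non-empty and disjoint from each other. A \textbf{data-graph} $G=(V_G,L,D)$ consists of a finite set of nodes and maps $L\colon V_G\times V_G\to\mathcal{P}(\Sigma_e)$ and $D\colon V_G\to\Sigma_n$. Its edges are the triples $(x,\lab,y)$ with $\lab\in L(x,y)$, and $|G|$ is its number of nodes plus edges. We always write $n\ge1$ for the number of nodes of the input data-graph $G$.

The \emph{positive} node expressions and path expressions of \GX{} are
\begin{align*}
\varphi,\psi&::= c^{=}\mid c^{\neq}\mid\varphi\vee\psi\mid\varphi\wedge\psi\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle,\\
\alpha,\beta&::=\epsilon\mid\_\mid\step\mid\step^{-}\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^{*}\mid[\varphi],
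\end{align*}
where $c\in\Sigma_n$ and $\lab\in\Sigma_e$. Since our constraints are fixed, we regard the bounded iteration $\alpha^{i,j}$ as an abbreviation for a union of powers of $\alpha$.

A path expression denotes a binary relation $\sem{\alpha}_G$ on $V_G$. The four atoms denote the identity, the pairs joined by some edge, the $\lab$-edges and the reversed $\lab$-edges. The operators are composition, union, intersection and reflexive transitive closure, and $[\varphi]$ is the identity on $\sem{\varphi}_G$.

A node expression denotes a set $\sem{\varphi}_G\subseteq V_G$. The atoms $c^=$ and $c^{\neq}$ compare the value of a node with $c$, the connectives are as usual, and $\langle\alpha\rangle$ is the domain of $\sem{\alpha}_G$. The \emph{comparison} $\langle\alpha=\beta\rangle$ holds at $x$ if there are \emph{witnesses} $u,v$ with $(x,u)\in\sem{\alpha}_G$, $(x,v)\in\sem{\beta}_G$ and $D(u)=D(v)$. The comparison $\langle\alpha\ne\beta\rangle$ requires $D(u)\neq D(v)$ instead. All expressions can be evaluated in polynomial time~\cite{LMV}.

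\paragraph{Consistency} A constraint is an expression that is required to hold everywhere.

\begin{definition}[Consistency]
For a finite set $R$ of expressions, $G$ is \textbf{consistent}, written $G\models R$, if every node of $G$ satisfies the node expressions of $R$ and every ordered pair of nodes satisfies the path expressions of $R$.
\end{definition}

\paragraph{Repairs} We write $G\subseteq H$ if $H$ contains all nodes of $G$, with the same values, and all edges of $G$. Positive expressions $\eta$ are \emph{monotone}: $G\subseteq H$ implies $\sem{\eta}_G\subseteq\sem{\eta}_H$~\cite{JAIR}. Adding edges therefore preserves consistency, although adding nodes need not.

\begin{definition}[Superset repairs]
A \textbf{superset repair} of $G$ is a $\subseteq$-minimal data-graph $H$ such that $G\subseteq H$ and $H\models R$.
\end{definition}

All repairs below are superset repairs. Every consistent superset of $G$ contains one.

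\paragraph{Preferences} Both criteria depend only on the multiset $H^{\mathcal M}$ formed by the labels of the edges of $H$ and the values of its nodes.

\begin{definition}[Weight-based preferences]
Given $w\colon\Sigma_e\cup\Sigma_n\to\mathbb{N}$, let $w(H)$ be the total weight of $H^{\mathcal M}$. The extra weight of $H\supseteq G$ is $\cost(H)=w(H)-w(G)$. A repair is \textbf{$w$-preferred} if its cost is minimum, and $\opt(G)$ denotes this minimum.
\end{definition}

\begin{definition}[Multiset-based preferences]
Let $<$ be a well-founded strict partial order on $\Sigma_e\cup\Sigma_n$. For distinct finite multisets, put $M_1<M_2$ if for each $x$ with $M_1(x)>M_2(x)$ there is $y>x$ with $M_1(y)<M_2(y)$. A repair $H$ is \textbf{$\mathcal M$-preferred} if no repair has a multiset smaller than $H^{\mathcal M}$.
\end{definition}

\begin{example}
Let all weights be $1$. For $R=\{\step^{*}\}$ it suffices to join one node to all others in both directions, so $\opt(G)\le 2n$. For $R=\{\step\}$ and $G$ without edges we have $\opt(G)=n^2$.
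\end{example}

\section{Approximating preferred repairs}\label{sec:main}

Throughout this section the alphabets, the set $R$ and the preference criterion are fixed, so all results concern \emph{data complexity}. Constants hidden in $O(\cdot)$ may depend on them.

\subsection{Computing Approximate Superset Repairs}

\begin{theorem}\label{thm:upper}
Let $R$ be a finite set of positive node and path expressions, and let $w$ be a weight function. There are $\delta>0$ and a deterministic polynomial-time algorithm that decides whether a given data-graph $G$ has a repair and, if so, returns a repair $H$ such that
\[
\cost(H)\le\opt(G)+O(n)\quad\text{and}\quad\cost(H)\le O(n^{1-\delta})\cdot\max\{1,\opt(G)\}.
\]
\end{theorem}

If all weights are positive, then $\opt(G)=0$ only when $G$ is its own unique repair, so the second bound is an approximation ratio.

The proof takes three lemmas. The first shows that a small complete graph can imitate any data-graph. The second uses this to put repairs in two simple forms. The third handles the Kleene star.

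Let $C$ be the set of data values mentioned in $R$. In this subsection, \emph{expression} means a positive expression mentioning only values in $C$. The \emph{type} of a node is its value if that value is in $C$, and $\star$ otherwise. A set $K$ of nodes of some data-graph \emph{represents} $H$ if it contains a node of each type occurring in $H$, and contains two $\star$-nodes with different values whenever $H$ does. The set $K$ is \emph{saturated} if $L(x,y)=\Sigma_e$ for all $x,y\in K$, including $x=y$.

A map $\pi\colon V_H\to V_J$ \emph{preserves} an expression $\eta$ if it sends $\sem{\eta}_H$ into $\sem{\eta}_J$. The following is immediate from the semantics.
\begin{quote}
$(\dagger)$ Suppose that $\pi$ preserves types and sends edges to edges with the same label. Then $\pi$ preserves all atoms. If it preserves the arguments of an operator other than a comparison, then it preserves the result.
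\end{quote}

\begin{lemma}\label{lem:transfer}
Let $K$ be a saturated set of nodes of $J$ that represents $H$. Every type-preserving map $\pi\colon V_H\to K$ preserves every expression.
\end{lemma}

\begin{proof}
We use induction on the expression, for all $\pi$ at once. By $(\dagger)$ it suffices to consider a comparison that holds in $H$ at $x$, with witnesses $u,v$.

For an equality, take a type-preserving $\pi'\colon V_H\to K$ that is constant on each type and has $\pi'(x)=\pi(x)$. Then $\pi'(u)=\pi'(v)$, and by the induction hypothesis these nodes are witnesses at $\pi(x)$.

For an inequality, $\pi(u)$ and $\pi(v)$ are witnesses if $u$ and $v$ have different types. Otherwise $u,v$ are $\star$-nodes with different values, and one of them, say $v$, is not $x$. Redefine $\pi(v)$ to be a $\star$-node of $K$ whose value differs from that of $\pi(u)$, and apply the induction hypothesis to the new map. \qed
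\end{proof}

In particular, a node of $K$ satisfies every node expression that holds at some node of $H$ of the same type. Likewise, if $(x,y)\in\sem{\alpha}_H$ with $x\ne y$, then $\alpha$ holds at every pair of nodes of $K$ with the types of $x$ and $y$.

Fix a set $C'$ of two values outside $C$, or of all such values if there are fewer than two. For each set $Y\subseteq C\cup C'$ of values absent from $G$, we build a \emph{frame} $F$ as follows.
\begin{enumerate}
\item Add to $G$ one node for each value in $Y$, and call the resulting node set $X$.
\item Choose a set $Q\subseteq X$ of at most $2|C|+4$ \emph{hubs} that contains the new nodes and represents the resulting data-graph.
\item Saturate $Q$, and add all edges on $X$ whose label has weight zero.
\end{enumerate}
There are $O(1)$ frames, each of cost $O(1)$. An \emph{extension} of $F$ is a superset of $F$ with node set $X$. For an extension $J$ and $Z\subseteq X$, let $J+Z$ be the result of saturating $Z\cup Q$. This adds $O(1)$ edges when $|Z|=O(1)$. Let $F^{\circ}$ be the union of the graphs $F+\{x\}$ over all $x\in X$, so that $\cost(F^\circ)=O(n)$.

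\begin{lemma}\label{lem:frame}
For every consistent $H\supseteq G$ there is a frame $F$ with the following properties.
\begin{enumerate}
\item[(i)] Let $x,y\in X$ and, if they are distinct non-hubs, add to $F^\circ$ the edges of $H$ between them. In the resulting data-graph, $x$ satisfies the node expressions of $R$ and $(x,y)$ satisfies the path expressions of $R$.
\item[(ii)] $F+B_0\models R$ for some $B_0\subseteq V_G$ with $|B_0|\le2\cost(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_G$ and $s_H$ be the numbers of distinct values outside $C$ in $G$ and $H$. Let $Y$ consist of the values of $C$ that occur in $H$ but not in $G$, together with $\min\{2,s_H\}-\min\{2,s_G\}$ values of $C'$ absent from $G$. The hubs of the corresponding frame $F$ represent $H$. Moreover, $H$ has at least as many new nodes of each type as $F$. Hence there is a type-preserving injection $\iota\colon X\to V_H$ that is the identity on $V_G$.

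(i) Let $\pi$ send $\iota(x)$ to $x$, $\iota(y)$ to $y$, and every other node of $H$ to a hub of its type. Each node of $F^\circ$ lies in a saturated set containing $Q$, so $\pi$ preserves all node expressions by Lemma~\ref{lem:transfer}. The image of an edge is a loop, or has a hub as an end, or is one of the edges added between $x$ and $y$. Thus $\pi$ sends edges to edges, and by $(\dagger)$ it also preserves all path expressions. The claim follows from $H\models R$.

(ii) Call an edge of $H$ \emph{paid} if it is not in $G$ and its label has positive weight, and call a node \emph{paid} if it is an end of a paid edge. There are at most $2\cost(H)$ paid nodes. Put in $B_0$ every paid node of $V_G$ and, for each other paid node, one node of $G$ with the same value if there is one. Let $K=B_0\cup Q$.

Call a type-preserving map $\pi\colon V_H\to X$ \emph{admissible} if it is the identity on $V_G$ and, for each $u\in V_H$, at least one of the following holds:
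\begin{itemize}
\item $\pi(u)\in K$;
\item $u$ is not paid, and $\pi(u)$ is a node of $G$ with the same value as $u$.
\end{itemize}
Such a map sends edges of $H$ to edges of $F+B_0$. Indeed, edges of $G$ are fixed, paid edges land in $K$, and all edges of weight zero are present.

We show by induction that all admissible maps preserve all expressions. By $(\dagger)$, consider a comparison that holds at $x$ with witnesses $u,v$. If $\pi(x)\in K$, Lemma~\ref{lem:transfer} applies. Otherwise, call the nodes of $V_G\cup\{x\}$ \emph{pinned}. Each pinned node is sent to a node of $G$ with the same value. By the induction hypothesis, it suffices to change $\pi$ on unpinned nodes, keeping it admissible, so that the values of $\pi(u),\pi(v)$ compare as those of $u,v$ do. No change is needed if both witnesses are pinned, so suppose that $u$ is unpinned.
\begin{itemize}
\item If $D(u)=D(v)$ and $v$ is pinned, this value occurs in $G$. Send $u$ to a node of $G$ with this value, chosen in $B_0$ if $u$ is paid.
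\item If $D(u)=D(v)$ and $v$ is unpinned, send both to the same hub.
\item If $D(u)\ne D(v)$, a change is needed only when both have type $\star$. Then send $u$ to a $\star$-hub whose value differs from that of $\pi(v)$.
\end{itemize}
This completes the induction. Finally, send $\iota(x)$ to $x$ for all $x\in X$ and the remaining nodes to hubs. This map is admissible and onto, so $F+B_0\models R$. \qed
\end{proof}

Part (i) will give the additive bound. For the ratio we would like to treat (ii) as a set cover problem, but a single path witnessing $\alpha^*$ may depend on all of $B_0$. The next lemma removes this obstacle by a cheap preprocessing that does not know $B_0$.

Fix a frame $F$, and put $N=|X|$ and $\lambda=\log_2(2N)$. Given $B_0,B\subseteq X$ and an extension $J$, say that $(J,B)$ \emph{$c$-covers} $\eta$ if every element of $\sem{\eta}_{F+B_0}$ belongs to $\sem{\eta}_{J+Z}$ for some $Z\subseteq B$ with $|Z|\le c$. This property persists when $J$, $B$ or $c$ grows.

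\begin{lemma}\label{lem:cover}
For each expression $\eta$ there is an integer $c\ge1$ with the following property. From $F$ and an integer $\Delta\ge2$ one can compute in polynomial time an extension $J$, with $O(N\lambda/\Delta)$ more edges than $F$, such that for every $B_0$ with $|B_0|\le\Delta$ there is $B$ with $|B|\le\Delta^c$ for which $(J,B)$ $c$-covers $\eta$.
\end{lemma}

\begin{proof}
We use induction on $\eta$, and write $H_0=F+B_0$. Note that $Q$ represents $H_0$. For atoms take $J=F$, $B=B_0$ and $c=2$. For an operator other than the star, membership in $\sem{\eta}_{H_0}$ is witnessed by at most one element of each argument, and data values are the same in all extensions. So we take the unions of the graphs $J$ and of the sets $B$ of the arguments, and add their constants.

Now let $\eta=\alpha^*$, and let $J$ and $c$ be given for $\alpha$. Say that $x$ \emph{reaches} $y$ in an extension $J'$ if $(x,y)\in\sem{\alpha^*}_{J'}$. For each type $\tau$, a node $x$ has two \emph{cones}: the forward cone consists of the nodes of type $\tau$ that $x$ reaches, and the backward cone of those that reach $x$. A cone is \emph{large} if it has at least $\Delta$ elements, and \emph{small} otherwise. Let $\Phi(J')$ be the sum, over all these $O(N)$ cones, of the minimum of $\Delta$ and the size of the cone.

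\emph{Construction.} Start from $J'=J$. While some $Z\subseteq X$ with $|Z|\le c$ satisfies $\Phi(J'+Z)\ge\Phi(J')+\Delta^2$, replace $J'$ by $J'+Z$. Since $\Phi=O(N\Delta)$, this stops after $O(N/\Delta)$ rounds, with a graph $J_1$.

Next choose a set $W\subseteq X$ that meets every large cone of $J_1$. In any family of large cones, some node lies in at least a $\Delta/N$ fraction of them, so the greedy choice gives $|W|=O(N\lambda/\Delta)$. Obtain $J_2$ from $J_1$ by saturating $\{z\}\cup Q$ for each $z\in W$. The output is $J_2$, and it satisfies the bounds on time and on edges.

\emph{The covering set.} Given $B_0$, take $B$ such that $|B|\le\Delta^c$ and $(J,B)$ $c$-covers $\alpha$. Let $B'$ consist of $B$ and all nodes having a small cone in $J_1$ that grows in $J_1+Z$ for some $Z\subseteq B$ with $|Z|\le c$. Each such node raises $\Phi$ by at least one, so by the stopping rule each $Z$ contributes fewer than $\Delta^2$ nodes. There are at most $(\Delta^c+1)^c\le\Delta^{c(c+1)}$ sets $Z$. Thus $|B'|\le\Delta^{c'}$ for $c'=c^2+c+3$, and $c'\ge3c$. We claim that $(J_2,B')$ $c'$-covers $\alpha^*$.

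Let $x$ reach $y$ in $H_0$. We may assume that it does not do so in $J_1$. Take distinct nodes $x=x_0,\dots,x_\ell=y$ with $(x_{k-1},x_k)\in\sem{\alpha}_{H_0}$ for all $k$, and sets $Z_k\subseteq B$ of size at most $c$ with $(x_{k-1},x_k)\in\sem{\alpha}_{J_1+Z_k}$. Let $i$ be least such that $x$ does not reach $x_i$ in $J_1$, and let $j$ be greatest such that $x_j$ does not reach $y$ in $J_1$. In $J_1$, then, $x$ reaches $x_{i-1}$ and $x_{j+1}$ reaches $y$. Also $j\ge i-1$, because $x_{i-1}$ cannot reach $y$ there. If $j\le i+1$, the set $Z_i\cup\dots\cup Z_{j+1}$ has at most $3c$ elements and is as required.

Suppose that $j\ge i+2$, and let $\pi\colon X\to Q$ preserve types. By Lemma~\ref{lem:transfer}, $\pi(x_{i+1})$ reaches $\pi(x_{j-1})$ already in $F$. Consider the forward cone of $x$ in $J_1$ for the type of $x_i$.
\begin{itemize}
\item If it is large, it contains some $z\in W$. Lemma~\ref{lem:transfer}, applied to $(x_i,x_{i+1})$ and $\{z\}\cup Q$, gives $(z,\pi(x_{i+1}))\in\sem{\alpha}_{J_2}$. So $x$ reaches $\pi(x_{i+1})$ in $J_2$.
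\item If it is small, then $x\in B'$, since the cone gains $x_i$ in $J_1+Z_i$. Lemma~\ref{lem:transfer}, applied to $(x,x_{i+1})\in\sem{\alpha^*}_{H_0}$, shows that $x$ reaches $\pi(x_{i+1})$ in $J_2+\{x\}$.
\end{itemize}
Apply the same argument to the backward cone of $y$ for the type of $x_j$, using $Z_{j+1}$. Either $\pi(x_{j-1})$ reaches $y$ in $J_2$, or $y\in B'$ and it does so in $J_2+\{y\}$. In all cases $x$ reaches $y$ in $J_2+(\{x,y\}\cap B')$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For each frame $F$ we try to build two candidates.

\emph{First candidate.} For each unordered pair of distinct non-hubs $x,y$, find a cheapest set of edges between them whose addition to $F^\circ$ makes both $(x,y)$ and $(y,x)$ satisfy the path expressions of $R$. There are $O(1)$ sets to try per pair. Add all the chosen sets to $F^\circ$.

\emph{Second candidate.} By taking unions, Lemma~\ref{lem:cover} provides one constant $c$ and one extension $J$ for all members of $R$ together. Put $d=c(c+1)$ and use $\Delta=\max\{2,\lceil N^{1/(d+1)}\rceil\}$. Consistency on $X$ consists of $O(N^2)$ requirements, one for each constraint and each node or pair. Say that a set $Z\subseteq X$ with $|Z|\le c$ \emph{serves} the requirements that hold in $J+Z$. Run the greedy set cover algorithm to find sets that serve all requirements, and saturate $Z\cup Q$ in $J$ for each chosen $Z$. If a cover exists, the number of chosen sets is within a factor $O(\lambda)$ of the minimum~\cite{Johnson}, and the candidate is consistent by monotonicity.

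We discard constructions that fail or give an inconsistent graph, and keep the cheapest remaining candidate. If none remains, we report that there is no repair.

\emph{Analysis.} Suppose that $G$ has a repair. Let $H^*$ be a $w$-preferred one, and let $F$ be its frame from Lemma~\ref{lem:frame}. By part (i), the edges that $H^*$ adds between $x$ and $y$ are a valid choice for that pair, and all other requirements already hold in $F^\circ$. The first candidate is therefore consistent and costs at most $\opt(G)+O(n)$. If $2\opt(G)>\Delta$, this is $O(n^{d/(d+1)})\opt(G)$.

If $2\opt(G)\le\Delta$, part (ii) gives $B_0$ with $|B_0|\le\Delta$ and $F+B_0\models R$. By Lemma~\ref{lem:cover}, at most $(\Delta^c+1)^c\le\Delta^d$ sets serve all requirements. The second candidate then costs
\[
O\big((N/\Delta+\Delta^d)\lambda\big)=O\big(n^{d/(d+1)}\log 2n\big).
\]
Both bounds thus hold for the cheapest candidate, with $\delta=1/(d+2)$.

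\emph{Minimality.} The chosen candidate has $O(1)$ new nodes. Keep an inclusion-minimal set of them that, together with $V_G$, induces a consistent data-graph. Then delete edges outside $G$ one at a time, as long as some deletion preserves consistency. Call the result $H$, and let $G\subseteq H'\subseteq H$ be consistent. By monotonicity $V_{H'}$ induces a consistent subgraph of the candidate, so $V_{H'}=V_H$. Any edge of $H$ missing from $H'$ could then have been deleted, so $H'=H$. Hence $H$ is a repair, and its cost is at most that of the candidate. \qed
\end{proof}

\subsection{Hardness of Approximate Superset Repairs}

We now assume that $\Sigma_n$ has at least four values, which we call $\mathit{root}$, $\mathit{gate}$, $\mathit{inner}$ and $\mathit{end}$, and we fix one label $\lab\in\Sigma_e$.

\begin{theorem}\label{thm:lower}
For every $0<\varepsilon<1/2$ there is a positive node expression $\psi_\varepsilon$, using only the label $\lab$ and no inverses, path intersections or comparisons, such that the following holds for $R=\{\psi_\varepsilon\}$ and every weight function with $w(\lab)>0$. Given a data-graph $G$ that has a repair, it is NP-hard to distinguish
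\[
\opt(G)\le n^{\varepsilon}\qquad\text{from}\qquad\opt(G)\ge|G|^{1-\varepsilon}.
\]
In particular, $\opt(G)$ cannot be approximated within $n^{1-2\varepsilon}$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

We first create a gap for a path problem. We then encode that problem in a data-graph, taking into account that a repair may add edges anywhere, including shortcuts through the encoding.

A \emph{network} over a set $U$ of colours is a directed graph whose vertices are coloured by elements of $U$, with some vertices marked initial and some marked final. It \emph{accepts} $S\subseteq U$ if some path from an initial to a final vertex uses only colours in $S$. Minimising $|S|$ is a form of the minimum label path problem~\cite{HMS}. A disjunction of networks is given by their disjoint union. A conjunction is given by placing them in series, with arcs from the final vertices of each to the initial vertices of the next; only the first keeps its initial vertices, and only the last its final ones.

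We use the following theorem of Guruswami, Umans and Vadhan.

\begin{proposition}[{\cite[Theorem~3.3]{GUV}}]\label{prop:guv}
Let $E$ be an irreducible polynomial of degree $\nu$ over $\Fq$, and let $h,m$ be positive integers. For a polynomial $f$ over $\Fq$ of degree less than $\nu$ and $y\in\Fq$, put
\[
\Gamma(f,y)=\big(y,f_0(y),\dots,f_{m-1}(y)\big),\qquad\text{where } f_i=f^{h^i}\bmod E.
\]
Every set $P$ of at most $h^m$ such polynomials satisfies
\[
|\Gamma(P\times\Fq)|\ge\big(q-(\nu-1)(h-1)m\big)|P|.
\]
\end{proposition}

\begin{lemma}\label{lem:network}
For every integer $m\ge2$ there is an integer $s\ge 1$ with the following property. Let $\chi$ be a 3-CNF formula with $\nu\ge2$ variables and between $1$ and $\nu$ clauses, and let $p$ be the least power of two with $p\ge m\nu$. One can build in polynomial time a network $\Net$ over $p^{(m+1)(m+2)}$ colours, with at most $p^s$ vertices and arcs in total, such that:
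\begin{enumerate}
\item[(a)] if $\chi$ is satisfiable, then $\Net$ accepts a set of size at most $p^{m+3}$;
\item[(b)] if $\Net$ accepts a set of size less than $p^{m^2}$, then $\chi$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
h=p^m,\quad q=p^{m+2},\quad\Lambda=h^m=p^{m^2},\quad r=4m^2,\quad U=\Fq^{m+1}.
\]
In characteristic two, the field and an irreducible polynomial $E$ of degree $\nu$ can be constructed deterministically in time polynomial in $\nu$ and $\log q$~\cite{Shoup}. The expansion factor in Proposition~\ref{prop:guv} is at least $q-ph=(1-1/p)q$.

Identify an assignment $b\in\{0,1\}^\nu$ with the polynomial having coefficient vector $b$, and write $\Gamma(b,y)=(y,g_y(b))$. The map $g_y$ is additive because $h$ is a power of the characteristic, and its first coordinate is $b(y)$. For $\bar y\in\Fq^r$, define the \emph{fingerprint} $g_{\bar y}(b)=(g_{y_1}(b),\dots,g_{y_r}(b))$. Let $e_j$ be the $j$th unit vector, and let $b^{(j)}$ be $b$ with all bits after the $j$th set to zero. Given $S\subseteq U$, say that $b$ \emph{passes} $\bar y$ if $\Gamma(b,y_i)\in S$ for all $i$.

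For $\bar y\in\Fq^r$, $\bar u\in(\Fq^m)^r$ and a clause $\kappa$, we define a network $\Net(\bar y,\bar u,\kappa)$ that guesses an assignment bit by bit and maintains its fingerprint. Its \emph{states} are the triples $(j,\bar v,\sigma)$ with $0\le j\le\nu$, $\bar v\in(\Fq^m)^r$ and $\sigma\in\{0,1\}$. Each state is a directed path of $r$ vertices, coloured $(y_1,v_1),\dots,(y_r,v_r)$. For $j\ge1$ and each bit $\beta$, an arc leads from the last vertex of $(j-1,\bar v,\sigma)$ to the first vertex of
\[
\big(j,\ \bar v+\beta\,g_{\bar y}(e_j),\ \sigma'\big),
\]
where $\sigma'=1$ exactly when $\sigma=1$ or giving the $j$th variable the value $\beta$ satisfies $\kappa$. The first vertex of $(0,\bar0,0)$ is initial, and the last vertex of $(\nu,\bar u,1)$ is final.

By additivity, this network accepts $S$ if and only if there is an assignment $b$ satisfying $\kappa$, with $g_{\bar y}(b)=\bar u$, such that $b^{(0)},\dots,b^{(\nu)}$ all pass $\bar y$. Let
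\[
\Net=\bigwedge_{\bar y}\ \bigvee_{\bar u}\ \bigwedge_{\kappa}\ \Net(\bar y,\bar u,\kappa).
\]
Its size and construction time are bounded by a power of $p$ whose exponent depends only on $m$.

(a) If $b$ satisfies $\chi$, take $S=\{\Gamma(b^{(j)},y)\mid0\le j\le\nu,\ y\in\Fq\}$, and for each $\bar y$ choose $\bar u=g_{\bar y}(b)$. Then $\Net$ accepts $S$, and $|S|\le(\nu+1)q\le p^{m+3}$.

(b) Let $\Net$ accept $S$, where $|S|<\Lambda$. Call an assignment $b$ \emph{heavy} if $\Gamma(b,y)\in S$ for at least $2q/p$ values of $y$. A set $P$ of exactly $\Lambda$ heavy assignments would satisfy
\[
(1-1/p)q\Lambda\le|\Gamma(P\times\Fq)|\le|S|+(1-2/p)q\Lambda,
\]
which gives $|S|\ge\Lambda$. So fewer than $\Lambda$ assignments are heavy.

A \emph{border} assignment is one that is not heavy and is either zero or at Hamming distance one from a heavy assignment. There are at most $\nu(\Lambda-1)+1\le\Lambda^2/2$ of them. Choose $\bar y$ uniformly at random. A given border assignment passes $\bar y$ with probability at most $(2/p)^r$. Two distinct assignments agree, as polynomials, at fewer than $\nu$ points, so they have the same fingerprint with probability at most $(\nu/q)^r\le(2/p)^r$. Since $p\ge4$, we have $(2/p)^r\le p^{-r/2}=\Lambda^{-2}$. There are fewer than $\Lambda^2/2$ pairs of heavy assignments. By the union bound, there is a $\bar y$ that no border assignment passes and for which all heavy assignments have different fingerprints.

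For this $\bar y$, acceptance gives one $\bar u$ and, for each clause $\kappa$, an assignment $b_\kappa$ that satisfies $\kappa$, has fingerprint $\bar u$, and has all $b_\kappa^{(j)}$ passing $\bar y$. No $b_\kappa^{(j)}$ is a border assignment. Since $b_\kappa^{(0)}=0$ and consecutive ones differ in at most one bit, induction on $j$ shows that they are all heavy. The assignments $b_\kappa$ are thus heavy and share a fingerprint. Hence they are all equal, and this assignment satisfies $\chi$. \qed
\end{proof}

One added edge could bypass a whole copy of $\Net$. We therefore arrange many copies in a butterfly pattern, in which a few bypassed copies have little effect.

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose $m\ge2$ so large that $a=(m+1)(m+2)$ satisfies $m+4\le\varepsilon a$ and $m^2>(1-\varepsilon)a$. Take $s$ from Lemma~\ref{lem:network}, and choose $t\ge1$ such that
\begin{equation}\label{eq:t}
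m^2t\ge(1-\varepsilon)(at+s+1).
\end{equation}
Define $\varphi_0=\langle\step\rangle$ and, for $1\le i\le t$,
\[
\varphi_i=\Big\langle\Big(\step\big[\mathit{inner}^{=}\wedge\langle\step[\mathit{gate}^{=}\wedge\varphi_{i-1}]\rangle\big]\Big)^{*}\step[\mathit{end}^{=}]\Big\rangle.
\]
The constraint is $\psi_\varepsilon=\mathit{root}^{\neq}\vee\varphi_t$, which depends only on $\varepsilon$.

We reduce from \textsc{3-SAT}. Pad the given formula $\chi$ with unused variables so that Lemma~\ref{lem:network} applies with $p\ge\max\{6t,w(\lab)\}$. Let $\Net$ be the resulting network and $U$ its set of $p^a$ colours, and put $\Lambda=p^{m^2}$. For $z\in U^t$, let $z[i\leftarrow u]$ be $z$ with its $i$th coordinate replaced by $u$.

The data-graph $G$ has a \emph{block} $(i,z)$ for each $0\le i\le t$ and $z\in U^t$. This block contains a node $v_{i,z}$, with value $\mathit{root}$ if $i=t$ and $\mathit{gate}$ otherwise. For $i=0$ it contains nothing else. For $i\ge1$ it also contains a copy of $\Net$, whose vertices have value $\mathit{inner}$, and one node with value $\mathit{end}$. The edges starting in such a block all have label $\lab$, and are the following:
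\begin{itemize}
\item the arcs of the copy of $\Net$;
\item edges from $v_{i,z}$ to the initial vertices, and from the final vertices to the $\mathit{end}$ node;
\item an edge from each vertex of colour $u$ to $v_{i-1,z[i\leftarrow u]}$.
\end{itemize}
The construction takes polynomial time, and
\begin{equation}\label{eq:size}
p^{at}\le n<|G|\le p^{at}(1+5tp^s)\le p^{at+s+1}.
\end{equation}
A repair exists, since it suffices to add an edge from each $\mathit{root}$ node to an $\mathit{end}$ node.

For a superset $H$ of $G$, let $T_i$ be the set of $z$ such that $v_{i,z}\in\sem{\varphi_i}_H$. Let $M_i$ be the set of $z$ such that some added $\lab$-edge starts in block $(i,z)$. Clearly $T_0=M_0$. If $i\ge1$ and $z\notin M_i$, a path witnessing $\varphi_i$ at $v_{i,z}$ must cross the block's copy of $\Net$ from an initial to a final vertex. Each vertex on the way has a unique $\mathit{gate}$ successor, at which $\varphi_{i-1}$ is tested. Hence, for these $i$ and $z$,
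\begin{equation}\label{eq:block}
z\in T_i\iff\Net\text{ accepts }\{u\in U\mid z[i\leftarrow u]\in T_{i-1}\}.
\end{equation}

\emph{Suppose that $\chi$ is satisfiable.} Take an accepted set $S$ with $|S|\le p^{m+3}$, and obtain $H$ by adding an $\lab$-loop at $v_{0,z}$ for every $z\in S^t$. By~\eqref{eq:block} and induction on $i$, we have $z\in T_i$ whenever $z_{i+1},\dots,z_t\in S$. Thus $T_t=U^t$ and $H$ is consistent. It follows that
\[
\opt(G)\le w(\lab)\,p^{(m+3)t}\le p^{(m+4)t}\le p^{\varepsilon at}\le n^\varepsilon.
\]

\emph{Suppose that $\chi$ is unsatisfiable.} Let $H$ be any consistent superset of $G$, possibly with new nodes, and let $e$ be its number of added $\lab$-edges. Then $T_t=U^t$ and $\sum_i|M_i|\le e$. For $i\ge1$, count the pairs $(z,u)$ with $z\in T_i\setminus M_i$ and $z[i\leftarrow u]\in T_{i-1}$. By~\eqref{eq:block} and Lemma~\ref{lem:network}(b), each $z\in T_i\setminus M_i$ occurs in at least $\Lambda$ pairs. Each element of $T_{i-1}$ arises from at most $|U|$ pairs. With $\rho=|U|/\Lambda\ge1$ we obtain
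\[
|T_i|\le|M_i|+\rho\,|T_{i-1}|.
\]
Iterating gives $|U|^t\le\rho^t\sum_i|M_i|\le\rho^te$. By~\eqref{eq:t} and~\eqref{eq:size},
\[
\cost(H)\ge e\ge\Lambda^t=p^{m^2t}\ge|G|^{1-\varepsilon},
\]
as required. \qed
\end{proof}

The same instances are hard for the second preference criterion.

\begin{theorem}\label{thm:multiset}
Let $0<\varepsilon<1/2$ and $R=\{\psi_\varepsilon\}$, and let $<$ be any well-founded strict partial order on $\Sigma_e\cup\Sigma_n$. Given a data-graph $G$ that has a repair, it is NP-hard to distinguish whether every $\mathcal M$-preferred repair adds at most $n^\varepsilon$ edges with label $\lab$, or every repair adds at least $|G|^{1-\varepsilon}$ of them.
\end{theorem}

\begin{proof}
Use the preceding reduction. For unsatisfiable $\chi$ we proved that $e\ge|G|^{1-\varepsilon}$. For satisfiable $\chi$, the consistent superset that we built contains a repair that adds $k\le n^\varepsilon$ edges with label $\lab$ and nothing else. The multiset of any repair with more than $k$ added $\lab$-edges strictly contains the multiset of this one. Such a repair is not $\mathcal M$-preferred, whatever the order. \qed
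\end{proof}

The additive error in Theorem~\ref{thm:upper} is also of the right order.

\begin{proposition}\label{prop:additive}
Let $R=\{\mathit{root}^{\neq}\vee\langle\step[\mathit{gate}^{=}\wedge\langle\step\rangle]\rangle\}$, with all weights equal to $1$. There is $\gamma>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a repair of cost at most $\opt(G)+\gamma n$.
\end{proposition}

\begin{proof}
Take a cubic graph with minimum vertex cover size $\tau$. Create a $\mathit{gate}$ node for each vertex, and a $\mathit{root}$ node for each edge, with $\lab$-edges to its two ends. Adding loops on a vertex cover gives a consistent superset, so $\opt(G)\le\tau$.

Conversely, given a repair, select each vertex whose node has an added outgoing edge, and one end of each edge whose node has one. This is a vertex cover of size at most the cost of the repair. A cubic graph on $k$ vertices gives $n=5k/2$ and has $\tau\ge k/2$, so $n\le5\tau$. An additive error $\gamma n$ therefore yields a $(1+5\gamma)$-approximation for vertex cover in cubic graphs. For small enough $\gamma>0$ this is impossible unless $\mathrm{P}=\mathrm{NP}$~\cite{AK}. \qed
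\end{proof}

\begin{remark}
The decision problem $\Pi_w$ of~\cite{ACPP} bounds the total weight $w(G)+\opt(G)$. For exact optimisation this is equivalent to bounding $\opt(G)$, so Theorem~\ref{thm:lower} implies the hardness in~\cite[Theorem~3]{ACPP}. Likewise, Theorem~\ref{thm:multiset} implies the hardness in~\cite[Theorem~4]{ACPP}. For approximation the two measures differ. If all data values have positive weight, then $w(G)\ge n$, and Theorem~\ref{thm:upper} approximates the total weight within a constant factor.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have studied how closely preferred superset repairs can be approximated under fixed positive \GX{} constraints. Every such set of constraints allows an additive error $O(n)$ on the extra weight and, for positive weights, a ratio $O(n^{1-\delta})$. Unless $\mathrm{P}=\mathrm{NP}$, a linear error is necessary for some constraints, and the best exponent comes arbitrarily close to $1$ already for a single node expression over one label.

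Several questions remain. Our upper and lower bounds approach exponent $1$ at different rates as stars are nested more deeply, and we do not know the exact dependence on the nesting depth. The lower bound places tests under a star, so it does not settle the positive fragment of Core-GXPath, where stars apply only to labels and their inverses. Finally, for multiset preferences we prove only a lower bound, and it would be useful to find a notion of approximation for which a counterpart of Theorem~\ref{thm:upper} holds.

\end{document}
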